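# Does the moment estimator need a correct classifier? Convergence and divergence of self-consistent weighting for informative labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some classes are labeled more often than others, the moment estimator of Sportisse et al. (2023) reads the missing-data mechanism off a classifier, which is itself trained with the resulting inverse propensity weights. We ask where this loop goes when the classifier is wrong. With two classes, it converges geometrically to the true mechanism as soon as the model captures some signal, without any calibration. With three classes or more, its dynamics are essentially arbitrary: away from the truth and up to a time scale, plain logistic regression can make the loop follow any continuous vector field. Finally, a least-squares output layer restores convergence for any number of classes, and among losses with a canonical link only quadratic ones do so.

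## 1. Introduction

In semi-supervised learning (SSL), labels are called informative when the probability of observing them depends on the class. Sportisse et al. (2023) correct the resulting bias by inverse propensity weighting (IPW). Their moment estimator obtains the weights from the average prediction of the classifier under training. The weights thus depend on the classifier, and the classifier on the weights.

Their consistency result freezes the classifier, and its proof uses that the average prediction equals the true class distribution. They leave a theory with a moving classifier to future work. The concern is that a misspecified model gives wrong weights, which may then reinforce its errors. We study whether this feedback corrects errors or amplifies them.

Most related guarantees come from the label shift literature. The EM algorithm of Saerens et al. (2002) also iterates an average prediction. It is consistent for calibrated classifiers and can be inconsistent otherwise (Garg et al., 2020). The doubly robust estimator of Pham et al. (2025) is analyzed assuming that the classifier converges to the true posterior. Estimators that solve an explicit moment equation tolerate a wrong classifier (Lipton et al., 2018; Tian et al., 2023; Lee et al., 2025), but these results do not concern the feedback loop. A loop with cost-sensitive retraining and hard predictions was proposed by Xue and Weiss (2009), and Tasche (2017) showed that it is inconsistent even for two classes. To our knowledge, the loop with soft predictions has not been analyzed under misspecification.

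This paper makes three contributions.

- We give a sharp bound on the training loss under which the loop contracts towards the truth. For two classes, this yields global convergence and $\sqrt n$-consistency with a misspecified, uncalibrated classifier (Section 3).
- For three classes or more, we prove that logistic regression can produce any dynamics away from the truth. The loop can settle near any prescribed wrong answer, or never settle (Section 4).
- We prove that a least-squares output layer converges for any number of classes, and that this property characterizes quadratic losses (Section 5).

## 2. The self-consistent loop

### 2.1. Informative labels

We consider $n$ i.i.d. copies of $(x,y,r)$, where $y\in\{1,\dots,K\}$ is observed only if $r=1$. Let $P_k$ be the law of $x$ given $y=k$. The true class distribution $\pi^\star$ belongs to the open simplex $\Delta$, whose vertices are denoted by $e_1,\dots,e_K$. We write $\mathbb T=\{h\in\mathbb R^K:\sum_k h_k=0\}$, and $|\cdot|$ for the Euclidean norm. The following assumption holds throughout.

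**A1.** The labels are self-masked: $r$ is independent of $x$ given $y$, and $\phi_k=\mathbb P(r=1\mid y=k)>0$.

In the *sample version*, $\mathbb E_k$ is the average over the $n_k$ labeled points of class $k$, and $\mathbb E$ is the average over all $n$ points. In the *population version*, they are the expectations under $P_k$ and under $\sum_k\pi^\star_kP_k$.

### 2.2. The moment estimator as an iteration

A classifier outputs a vector $p_\theta(x)$ of class probabilities. Given a guess $\pi\in\Delta$, the moment estimator is $\hat\phi_k=n_k/(n\pi_k)$. With these weights, the IPW risk is
$$\mathcal R_\pi(\theta)=\sum_k\pi_k\,\mathbb E_k[-\log p_\theta(x)_k].$$
At round $t$, we train $\theta_t$ on $\mathcal R_{\pi_t}$ and update the moving average
$$\pi_{t+1}=\pi_t+\gamma\,(\mathbb E\,p_{\theta_t}-\pi_t),\qquad \gamma\in(0,1].\tag{1}$$
This is Algorithm 2 of Sportisse et al. with the IPW risk ($\lambda=0$) and with retraining between updates. Proposition 3.3 and Theorem 5.2 also cover a single gradient step per update.

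**A2.** The classifier has a free output bias, $p_\theta=\operatorname{softmax}(b+f(x))$, and $\nabla_b\mathcal R_{\pi_t}(\theta_t)=0$.

The function $f$ may be a regularized or partly trained neural network. Let $C_t$ be the soft confusion matrix, whose $k$-th column is $\mathbb E_kp_{\theta_t}$. It maps $\mathbb T$ into $\mathbb T$. The sampling error is measured by
$$\eta_n=\sup_\theta\Big\|\mathbb E\,p_\theta-\sum_k\pi_k^\star\,\mathbb E_kp_\theta\Big\|_1 .$$
It is zero in the population version. By A1, it is $O_{\mathbb P}(n^{-1/2})$ when the coordinates of $p_\theta$ form Donsker classes under each $P_k$.

**Lemma 2.1 (Drift identity).** *Under A2,*
$$\mathbb E\,p_{\theta_t}-\pi_t=C_t(\pi^\star-\pi_t)+\xi_t,\qquad \|\xi_t\|_1\le\eta_n.\tag{2}$$

*Proof.* The gradient in $b$ is $C_t\pi_t-\pi_t$, so $\pi_t=C_t\pi_t$. Take $\xi_t=\mathbb E\,p_{\theta_t}-C_t\pi^\star$. ∎

In the population version, the truth is therefore a fixed point however poor the model is. The question is whether it attracts.

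**Comparison with the work of Garg et al. (2020).** The EM algorithm adapts a frozen classifier to a new prior by Bayes' rule. Without calibration, this does not preserve $C_t\pi_t=\pi_t$, and their Example 1 shows a resulting bias with two classes. Refitting the output bias on the reweighted data enforces this equality. By (2), the loop is then a Richardson iteration for the confusion-matrix equation of Lipton et al. (2018), with a matrix that changes at each round.

**Remark 2.2 (Variants of the algorithm).** The debiased SSL risk of Sportisse et al. adds $\lambda(\mathbb E-\sum_k\pi_k\mathbb E_k)\ell_u$ to $\mathcal R_\pi$. The identity in (2) then holds with $p_\theta-\lambda\nabla_b\ell_u$ replacing $p_\theta$ in $C_t$ and $\xi_t$, so the truth remains a population fixed point. The variant that propagates gradients through $\hat\phi$ behaves differently. For $\lambda=0$, its objective at a constant classifier $q$ is the entropy of $q$. Its infimum is thus approached by always predicting one class, whatever the data.

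## 3. Convergence with a wrong classifier

### 3.1. A threshold on the training loss

Define
$$\mathcal R^{\rm pair}(\pi)=\min_{i\ne j}\Big(\pi_i\log\frac{\pi_i+\pi_j}{\pi_i}+\pi_j\log\frac{\pi_i+\pi_j}{\pi_j}\Big).$$
This is the smallest risk of an oracle that sees the label, except that it cannot distinguish one pair of classes.

**Theorem 3.1 (Contraction).** *Under A2, if $\mathcal R_{\pi_t}(\theta_t)\le\mathcal R^{\rm pair}(\pi_t)-\delta$ with $\delta\ge0$, then*
$$\|\pi_{t+1}-\pi^\star\|_1\le(1-\gamma\delta)\|\pi_t-\pi^\star\|_1+\gamma\eta_n .$$

*Proof.* We drop the index $t$. For $i\neq j$, the inequalities of Jensen and Gibbs give
$$\mathcal R_\pi(\theta)\ge-\pi_i\log C_{ii}-\pi_j\log C_{jj}\ge\mathcal R^{\rm pair}(\pi)-(\pi_i+\pi_j)\log(C_{ii}+C_{jj}).$$
Hence
$$C_{ii}+C_{jj}\ge 1+\delta.\tag{3}$$
The unit $\ell_1$ ball of $\mathbb T$ is the convex hull of the vectors $(e_i-e_j)/2$, and $\|(I-C)e_i\|_1=2(1-C_{ii})$. Thus $I-C$ has $\ell_1$ operator norm at most $1-\delta$ on $\mathbb T$. We conclude by (2), since $I-\gamma C=(1-\gamma)I+\gamma(I-C)$. ∎

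The threshold cannot be raised. Suppose that the minimizing pair has $P_i=P_j$ and that the other classes are perfectly separable. The risk can then approach $\mathcal R^{\rm pair}$, yet $C(e_i-e_j)=0$ for every classifier.

### 3.2. Two classes

For $K=2$, the threshold is the risk of the best constant classifier. Any signal is enough to beat it.

**A3.** There is a function $f_0$ with values in $[0,1]$ and $d:=\mathbb E_1f_0-\mathbb E_2f_0>0$ such that, at each round, $\mathcal R_{\pi_t}(\theta_t)$ is at most the risk of every logistic regression on $(1,f_0)$.

**Corollary 3.2 (Global convergence).** *Let $K=2$ and assume A2 and A3. Let $u_t$ and $u^\star$ be the first coordinates of $\pi_t$ and $\pi^\star$. Choose $a>0$ with $u_0,u^\star\in[2a,1-2a]$, and set $\delta=ad^2/4$. If $\eta_n\le a\delta$, then for all $t$,*
$$|u_t-u^\star|\le(1-\gamma\delta)^t+\eta_n/\delta .$$

For a fixed Donsker model, with $d$ bounded away from zero, $\hat\phi$ is therefore $\sqrt n$-consistent after $O(\log n)$ rounds. The proof is in Appendix A.

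### 3.3. One gradient step per update

Without retraining, (2) still holds on average over time. Let $p_t=\operatorname{softmax}(b_t+W_t\psi_t(x))$, where $b_0=0$ and $W_0=0$. The hidden features satisfy $|\psi_t|\le B$ and may depend on the past in any way.

At step $t$, draw a point $x_t$ according to $\mathbb E$ and a point $x_{t,k}$ according to each $\mathbb E_k$. Set $\pi_{t+1}=\pi_t+\gamma(p_t(x_t)-\pi_t)$, and update $(b,W)$ by a gradient step of size $\alpha$ on $-\sum_k\pi_{t,k}\log p_t(x_{t,k})_k$.

**Proposition 3.3 (Stochastic gradient version).** *For all $\alpha>0$ and $T\ge1$, in expectation over the draws,*
$$\Big|\frac1T\sum_{t<T}C_t(\pi_t-\pi^\star)\Big|\le\eta_n+\frac{\sqrt2}{\gamma T}+\frac{\sqrt2+\sqrt{2\alpha^{-1}\log K+2(1+B^2)}}{\sqrt T}.$$

For $K=2$, $C_t$ acts on $\mathbb T$ as the observable scalar $D_t=(C_t)_{11}+(C_t)_{22}-1$. This is the coefficient of discrimination of Tjur (2009), who noted its nonnegativity for fitted logistic regressions. If the time average of $D_t$ stays away from zero, then $\sum_tD_tu_t/\sum_tD_t$ estimates $u^\star$ with error $O_{\mathbb P}(\eta_n+T^{-1/2})$.

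## 4. Three classes or more

From now on we work in the population version. This section concerns multinomial logistic regression, $p_\theta(x)=\operatorname{softmax}(b+Wx)$, with logits in $\mathbb T$.

A *logistic problem* is a family of finitely supported laws $P_1,\dots,P_K$ on a Euclidean space such that $\mathcal R_\pi$ has a unique minimizer for every $\pi\in\Delta$. Let $C(\pi)$ be the confusion matrix of this minimizer. It is smooth in $\pi$ by the implicit function theorem. The loop is
$$\pi_{t+1}=\pi_t+\gamma F(\pi_t),\qquad F(\pi)=C(\pi)(\pi^\star-\pi).$$

Training is here convex and exact, and there is no sampling error. Even so, the drift $F$ is essentially unrestricted.

**Theorem 4.1 (Every vector field is a drift).** *Let $K\ge3$, $\pi^\star\in\Delta$ and $\rho>0$.*

*(a) For every compact $\mathcal K\subset\Delta\setminus\{\pi^\star\}$ and every continuous $V:\mathcal K\to\mathbb T$, there are a logistic problem and $\varepsilon\in(0,\rho)$ such that*
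$$\sup_{\pi\in\mathcal K}|\varepsilon^{-1}F(\pi)-V(\pi)|<\rho .$$

*(b) Every logistic problem satisfies $\operatorname{tr}DF(\pi^\star)\le0$. Conversely, for every linear map $B$ of $\mathbb T$ with negative trace, there are a logistic problem and $c>0$ such that $\|c\,DF(\pi^\star)-B\|<\rho$.*

*In both constructions, some linear decision rule has error below $\rho$ in every class.*

By the last statement, the mechanism is identified and easy to estimate by other means, so the failure is due to the loop.

**Corollary 4.2 (Wrong limits and no limit).** *Let $K\ge3$ and $\pi^\star\in\Delta$.*

*(a) For every $\pi^\dagger\in\Delta\setminus\{\pi^\star\}$ and $\rho>0$, there is a logistic problem such that $\limsup_t|\pi_t-\pi^\dagger|\le\rho$, for all $\gamma\in(0,1]$ and all $\pi_0$ outside a set of volume at most $\rho$.*

*(b) There are a logistic problem and a nonempty open set of starting points from which the loop converges for no $\gamma\in(0,1]$.*

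The proofs are in Appendix B. The statement of Theorem 4.1 is inspired by the Sonnenschein–Mantel–Debreu theorem on excess demand functions (Debreu, 1974), and Corollary 4.2(b) by the three-good example of Scarf (1960). Our construction is different. A few outliers act as an exact penalty, which switches each block of weights on only in a chosen region of the simplex.

## 5. The role of the loss

Consider losses with a canonical link, also called Fenchel–Young losses (Blondel et al., 2020):
$$\ell(z,k)=\Psi(z)-z_k,\qquad p(z)=\mathbf 1/K+\nabla\Psi(z),\qquad z\in\mathbb T.$$
We assume that $\Psi$ is smooth with positive definite Hessian, and that the range of $p$ contains $\Delta$. Cross-entropy corresponds to $\Psi(z)=\log\sum_ke^{z_k}$, and least squares to $\Psi(z)=|z|^2/2$. Since $\nabla_z\ell=p(z)-e_k$, Lemma 2.1 holds for all these losses.

### 5.1. Least squares converges

At round $t$, take any square-integrable features $\psi_t(x)$, for instance the last hidden layer of a network trained by cross-entropy. In (1), use the least-squares fit $p_t$ of $e_y$ on $(1,\psi_t(x))$ under the class weights $\pi_t$. Under the same weights, let
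$$\kappa_t=\min_{w\in\mathbb R^K\text{ nonconstant}}\frac{\operatorname{Var}(w\cdot p_t(x))}{\operatorname{Var}(w_y)} .$$

**Theorem 5.1 (Convergence for any number of classes).** *Let $m>0$ be the smallest coordinate of a point of $\{\pi:\mathrm{KL}(\pi^\star\|\pi)\le\mathrm{KL}(\pi^\star\|\pi_0)\}$. If $\gamma\le m/2$, the iterates stay in $\Delta$ and*
$$\mathrm{KL}(\pi^\star\|\pi_{t+1})\le(1-\gamma\kappa_t/2)\,\mathrm{KL}(\pi^\star\|\pi_t).$$
*If the features are fixed and their class means are affinely independent, then $\inf_t\kappa_t>0$.*

### 5.2. No other loss does

**Theorem 5.2 (Instability of non-quadratic losses).** *Let $K\ge3$, and suppose that the third derivative of $\Psi$ is nonzero at $z^\star=p^{-1}(\pi^\star)$. There are finitely supported laws $P_k$ on $\mathbb R^{K-1}$, with affinely independent means, such that the loop for the model $p(b+Wx)$ has a real Jacobian eigenvalue larger than $1$ at $\pi^\star$, for every $\gamma$.*

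*The same holds at the corresponding fixed point of the iteration that makes one full gradient step per update, for all step sizes. For cross-entropy, the $P_k$ may instead be Gaussian, with covariances arbitrarily close to the identity.*

For $K\ge 3$, stability on all such problems therefore forces $\Psi$ to be quadratic on the connected set $p^{-1}(\Delta)$. Conversely, every quadratic $\Psi$ has the normal equations of least squares, so Theorem 5.1 applies to it. Both theorems are proved in Appendix C.

**Remark 5.3 (A Gaussian example).** Take three balanced classes in $\mathbb R^2$ with means $\varepsilon(1,0.1)$, $\varepsilon(-1,0.1)$ and $\varepsilon(0,-0.2)$. Let their covariances be $\operatorname{diag}(v_k,1)$, with $v=(0.88,0.88,1.24)$. For logistic regression, formula (6) below gives the eigenvalue $1+\gamma(\varepsilon^2/50+O(\varepsilon^3))$. Instability thus requires no outliers.

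**Remark 5.4 (Pseudo-labels).** In the finitely supported examples of Theorem 5.2, all predictions can be taken arbitrarily close to $\pi^\star$. A pseudo-label loss with threshold above $\max_k\pi^\star_k$ then vanishes near the fixed point, so the instability persists for every $\lambda$.

## 6. Conclusion

With two classes, the moment estimator needs only a classifier that carries some signal. With more classes, it is safe when the training loss is below $\mathcal R^{\rm pair}$, or when the class distribution is read from a least-squares output layer on sufficiently informative features. In general it can do almost anything.

Our counterexamples have a small drift and nearly constant fitted predictions, and we have not measured how often instability occurs on real data. Two questions remain open: (i) whether a suitable unlabeled loss $\ell_u$ can stabilize cross-entropy for all $K$, and (ii) when the last iterate of the stochastic gradient version converges.

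## References

- Angelopoulos, A., Jordan, M. and Tibshirani, R. (2025). Gradient equilibrium in online learning: theory and applications. Preprint.
- Blondel, M., Martins, A. and Niculae, V. (2020). Learning with Fenchel–Young losses. *JMLR*.
- Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*.
- Debreu, G. (1974). Excess demand functions. *Journal of Mathematical Economics*.
- Garg, S., Wu, Y., Balakrishnan, S. and Lipton, Z. (2020). A unified view of label shift estimation. arXiv:2003.07554.
- Lee, S., Ma, Y. and Zhao, J. (2025). Doubly flexible estimation under label shift. *JASA*.
- Lipton, Z., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. arXiv:1802.03916.
- Pham, K., Herrmann, C. and Zabih, R. (2025). Improving realistic semi-supervised learning with doubly robust estimation. arXiv:2502.00279.
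- Saerens, M., Latinne, P. and Decaestecker, C. (2002). Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation*.
- Scarf, H. (1960). Some examples of global instability of the competitive equilibrium. *International Economic Review*.
- Sportisse, A., Schmutz, H., Humbert, O., Bouveyron, C. and Mattei, P.-A. (2023). Are labels informative in semi-supervised learning? Estimating and leveraging the missing-data mechanism. arXiv:2302.07540.
- Tasche, D. (2017). Fisher consistency for prior probability shift. arXiv:1701.05512.
- Tian, Q., Zhang, X. and Zhao, J. (2023). ELSA: efficient label shift adaptation through the lens of semiparametric models. arXiv:2305.19123.
- Tjur, T. (2009). Coefficients of determination in logistic regression models. *The American Statistician*.
- Xue, J. and Weiss, G. (2009). Quantification and semi-supervised classification methods for handling changes in class distribution. *KDD*.

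## Appendix A. Proofs of the results of Section 3

### A.1. Proof of Corollary 3.2

Suppose that $u=u_t\in[a,1-a]$, and put $v=u(1-u)\ge a/2$. Under the class weights $(u,1-u)$, let $\bar f$ be the mean of $f_0$. Under these weights, $\operatorname{Cov}(1_{y=1},f_0)=vd$ and $\operatorname{Var}f_0\le1/4$.

Consider the logit $z=\log\frac u{1-u}+d(f_0-\bar f)$. Its loss is $\chi(z)-1_{y=1}z$, where $\chi(z)=\log(1+e^z)$. Since $|\chi'''|\le\chi''$, we have $\chi''\le ev$ within distance $1$ of $\log\frac u{1-u}$. Taylor's formula bounds the risk of this logit by
$$\mathcal R^{\rm pair}(\pi_t)-vd^2+\tfrac e8vd^2\le\mathcal R^{\rm pair}(\pi_t)-\delta .$$
By A3 and (3), $D_t\in[\delta,1]$. Equation (2) reads
$$u_{t+1}=(1-\gamma D_t)u_t+\gamma D_t\,(u^\star+\xi_{t,1}/D_t),\qquad|\xi_{t,1}/D_t|\le\eta_n/\delta\le a .$$
Thus $u_{t+1}\in[a,1-a]$, and the argument applies to all $t$ by induction. The bound follows by iterating $|u_{t+1}-u^\star|\le(1-\gamma\delta)|u_t-u^\star|+\gamma\eta_n$. ∎

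### A.2. Proof of Proposition 3.3

We telescope the gradients, as in Angelopoulos et al. (2025). The gradient in $b$ at step $t$ is $\sum_k\pi_{t,k}p_t(x_{t,k})-\pi_t$. Hence
$$\frac{\pi_{t+1}-\pi_t}\gamma+\frac{b_{t+1}-b_t}\alpha=p_t(x_t)-\sum_k\pi_{t,k}\,p_t(x_{t,k}).\tag{4}$$
The right side has norm at most $\sqrt2$ and conditional mean $C_t(\pi^\star-\pi_t)+\xi_t$, with $|\xi_t|\le\eta_n$. Its centered sum over $t<T$ is a martingale with expected norm at most $\sqrt{2T}$.

Let $w_t=(b_t,W_t)$, and let $g_t$ be the gradient in $w$ at step $t$. The loss at that step is convex in $w$, nonnegative, and equal to $\log K$ at $w=0$. Therefore $\langle g_t,w_t\rangle\ge-\log K$. As $|g_t|^2\le2(1+B^2)$, expanding $|w_t-\alpha g_t|^2$ gives
$$|b_T|^2\le|w_T|^2\le T\big(2\alpha\log K+2\alpha^2(1+B^2)\big).$$
Sum (4) over $t<T$, divide by $T$, and use $|\pi_T-\pi_0|\le\sqrt2$. ∎

## Appendix B. Proofs of the results of Section 4

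Write $h=\pi^\star-\pi$. Let $\Pi$ be the orthogonal projection onto $\mathbb T$, and identify linear maps of $\mathbb T$ with matrices $A=\Pi A\Pi$. The Jacobian of the softmax at $\log\pi$ is $S_\pi=\operatorname{diag}(\pi)-\pi\pi^\top$. It is positive definite on $\mathbb T$.

A *gate* is a pair $(A,Q)$, where $A$ is a linear map of $\mathbb T$ and $Q$ is a function on the affine hull of $\Delta$ such that
$$Q(\pi)+h^\top Ah\ \text{ is affine},\qquad Q(e_k)\le0\ \text{ for all }k.$$
Its *field* is $\pi\mapsto Q(\pi)_+Ah$, where $Q_+=\max(Q,0)$. Let $\mathcal G$ be the set of finite sums of such fields. It is a convex cone, because multiplying a gate by $s>0$ multiplies its field by $s^2$. We show that logistic regression realizes $\mathcal G$, and then that $\mathcal G$ is dense.

### B.1. Realization

**Lemma B.1.** *Given gates $(A_j,Q_j)_{j\le J}$, there are logistic problems, indexed by small $\varepsilon>0$, such that as $\varepsilon\to0$,*
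$$\varepsilon^{-1}C(\pi)|_{\mathbb T}\longrightarrow\frac{S_\pi}{\operatorname{tr}S_\pi}\sum_jQ_j(\pi)_+A_j$$
*uniformly on compact subsets of $\Delta$. Some linear rule has error $O(\sqrt\varepsilon)$ in every class.*

*Proof.* We may assume that the first gate is $(\Pi,-|h|^2)$, since adding it does not change the sum. The function $\operatorname{tr}(S_\pi A_j)$ vanishes at the vertices and has the same quadratic part as $Q_j$. Hence
$$Q_j(\pi)=\operatorname{tr}(S_\pi A_j)-\sum_kc_{jk}\pi_k,\qquad c_{jk}:=-Q_j(e_k)\ge0 .$$

*The data.* Features lie in $\mathbb T^J$, and $Wx=\sum_jW_jx_j$. Let $\iota_j(v)$ be the point whose $j$-th block is $v$ and whose other blocks are zero. Put $v_l=-\Pi e_l$ and $m_k=(A_1e_k,\dots,A_Je_k)$. Let $\zeta$ be a finitely supported, centered random vector of $\mathbb T^J$ with identity covariance. The law $P_k$ has three parts:

1. mass $1-\sqrt\varepsilon-JK\varepsilon^2$ at $\varepsilon m_k$;
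2. mass $\sqrt\varepsilon$ distributed as $\varepsilon^{1/4}\zeta$;
3. for each $j$, mass $\varepsilon^2$ at $\iota_j(c_{jk}v_k/\varepsilon)$, and mass $\varepsilon^2$ at each $\iota_j(v_l/\varepsilon^2)$ with $l\ne k$.

The atoms of part 2 carry every label and affinely span the feature space. So $\mathcal R_\pi$ is strictly convex and coercive, and this is a logistic problem. Predicting the largest coordinate of the first block is correct on part 1, which gives the claim on the error.

*Expansion of the risk.* Put $b=\Pi\log\pi+\sqrt\varepsilon\beta$ and $g_k(z)=\max_lz_l-z_k$. The function $g_k$ is Lipschitz and positively homogeneous. The cross-entropy satisfies $0\le\ell(z,k)-g_k(z)\le\log K$ and
$$\ell(\Pi\log\pi+u,k)=-\log\pi_k+(\pi-e_k)\cdot u+\tfrac12u^\top S_\pi u+O(|u|^3).$$
Apply the first fact to part 3 and the second to parts 1 and 2. Note that $\sum_k\pi_k(\pi-e_k)=0$ and $\sum_k\pi_ke_k(e_k-\pi)^\top=S_\pi$. Uniformly for $\pi$ in a compact subset of $\Delta$ and for bounded $(\beta,W)$, we get
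$$\frac{\mathcal R_\pi+\sum_k\pi_k\log\pi_k}{\varepsilon}=G_\pi(\beta,W)+\frac{N_\pi(W)}\varepsilon+O(\varepsilon^{1/4}),\tag{5}$$
where
$$G_\pi=\tfrac12\beta^\top S_\pi\beta+\sum_j\Big[\tfrac12\operatorname{tr}(W_j^\top S_\pi W_j)-\operatorname{tr}(S_\pi W_jA_j)+\sum_k\pi_kc_{jk}\,g_k(W_jv_k)\Big],$$
$$N_\pi=\sum_j\sum_k\sum_{l\ne k}\pi_k\,g_k(W_jv_l)\ge0 .$$

*The limiting problem.* We have $N_\pi(W)=0$ exactly when, for all $j$ and $l$, every coordinate of $W_jv_l$ other than the $l$-th is maximal. This means $W_jv_l=t_{jl}v_l$ with $t_{jl}\ge0$. Up to scale, the only linear relation among the $v_l$ is $\sum_lv_l=0$, so $t_{jl}$ does not depend on $l$. Thus $N_\pi(W)=0$ if and only if $W_j=t_j\Pi$ with $t_j\ge0$ for all $j$.

On this set, since $g_k(v_k)=1$,
$$G_\pi=\tfrac12\beta^\top S_\pi\beta+\sum_j\Big[\tfrac12t_j^2\operatorname{tr}S_\pi-t_jQ_j(\pi)\Big].$$
The unique minimizer $\omega(\pi)$ has $\beta=0$ and $t_j=Q_j(\pi)_+/\operatorname{tr}S_\pi$. It is continuous in $\pi$.

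*Convergence of the minimizers.* We claim that the minimizer $(\beta,W)$ of $\mathcal R_\pi$ tends to $\omega(\pi)$ uniformly on compact sets. Otherwise, there are $s>0$, $\varepsilon_i\to0$ and $\pi^i\to\pi\in\Delta$ for which it is at distance at least $s$ from $\omega(\pi^i)$. By convexity, some point $\omega_i$ at distance exactly $s$ from $\omega(\pi^i)$ has risk no larger than $\omega(\pi^i)$. By (5),
$$G_{\pi^i}(\omega_i)+N_{\pi^i}(\omega_i)/\varepsilon_i\le G_{\pi^i}(\omega(\pi^i))+o(1).$$
A limit point $\omega'$ of $(\omega_i)$ then satisfies $N_\pi(\omega')=0$ and $G_\pi(\omega')\le G_\pi(\omega(\pi))$. It lies at distance $s$ from $\omega(\pi)$, which contradicts uniqueness.

*The confusion matrix.* Let $v\in\mathbb T$ be a unit vector. Part 2 is common to all classes, so it cancels in $C(\pi)v=\sum_k(e_k\cdot v)\,\mathbb E_kp_\theta$. Part 3 contributes $O(\varepsilon^2)$. Part 1 contributes
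$$(1-o(1))\sum_k(e_k\cdot v)\big[\operatorname{softmax}(b+\varepsilon Wm_k)-\operatorname{softmax}(b)\big]=\varepsilon S_\pi\sum_jt_jA_jv+o(\varepsilon).\qquad∎$$

### B.2. Density

Fix $K\ge3$ and a compact set $\mathcal K\subset\Delta\setminus\{\pi^\star\}$.

**Lemma B.2 (Inward fields).** *Every continuous $U:\mathcal K\to\mathbb T$ with $U\cdot h>0$ is a uniform limit of elements of $\mathcal G$.*

*Proof.* Extend $U$ continuously to a compact neighborhood $\mathcal K'\subset\Delta\setminus\{\pi^\star\}$ of $\mathcal K$ on which $U\cdot h>0$. For $a\in\mathcal K'$, put $h_a=\pi^\star-a$ and
$$B_a=\frac{(U(a)\cdot h_a)\,\Pi+U(a)h_a^\top-h_aU(a)^\top}{|h_a|^2}.$$
Then $B_ah_a=U(a)$, and the symmetric part of $B_a$ is $\alpha_a\Pi$ for some $\alpha_a>0$. If $s$ is smaller than the distance from $\mathcal K'$ to the vertices, then $(B_a/\alpha_a,\ s^2-|\pi-a|^2)$ is a gate. Taking Riemann sums, we see that the field
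$$\pi\mapsto\frac{\int_{\mathcal K'}(s^2-|\pi-a|^2)_+\,B_ah\;da}{\int_{\mathbb T}(s^2-|v|^2)_+\,dv}$$
is a uniform limit of elements of $\mathcal G$. As $s\to0$, it converges uniformly on $\mathcal K$ to $B_\pi h=U(\pi)$. ∎

**Lemma B.3 (An outward field).** *Some $U_0\in\mathcal G$ satisfies $U_0\cdot h<0$ on $\mathcal K$.*

*Proof.* Let $\Lambda_k$ be the line through $\pi^\star$ and $e_k$. Since $K\ge3$, a line through two vertices misses $\Delta$. The $\Lambda_k$ are therefore distinct and meet only at $\pi^\star$.

We first treat the points on these lines. Fix $k$, and write $\pi=\pi^\star+t(e_k-\pi^\star)+w$ with $w\perp e_k-\pi^\star$. Take
$$Q=(1-t)^2-M|w|^2,\qquad A\text{ symmetric with }h^\top Ah=M|w|^2-t^2 .$$
We have $Q(e_k)=0$. For large $M$, $Q$ is negative at the other vertices and on the compact sets $\Lambda_l\cap\mathcal K$, $l\ne k$, because $w\neq0$ there. So $(A,Q)$ is a gate whose field $U$ vanishes on these sets. On $\Lambda_k\cap\mathcal K$, it satisfies $U\cdot h=-t^2(1-t)^2<0$. Summing over $k$ gives $U_1\in\mathcal G$ with $U_1\cdot h<0$ on $\mathcal K\cap\bigcup_k\Lambda_k$.

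The set $\mathcal K_1=\{\pi\in\mathcal K:U_1\cdot h\ge0\}$ is compact and misses all the lines. For $a\in\mathcal K_1$, write $h=th_a+w$ with $w\perp h_a$, and take
$$Q=t^2-M|w|^2,\qquad A\text{ symmetric with }h^\top Ah=-Q .$$
No vertex has $w=0$, so this is a gate for large $M$. Its field satisfies $U\cdot h=-(Q_+)^2$, which is nonpositive everywhere and negative near $a$.

By compactness, a finite sum $U_2$ of such fields has $U_2\cdot h\le0$ on $\mathcal K$ and $U_2\cdot h<0$ on $\mathcal K_1$. Take $U_0=U_1+M'U_2$ with $M'$ large. ∎

### B.3. Proof of Theorem 4.1

(a) Put $U=\operatorname{tr}(S_\pi)S_\pi^{-1}V$, with the inverse taken on $\mathbb T$. For large $M$, Lemma B.2 applies to $U-MU_0$. Hence $U=(U-MU_0)+MU_0$ is a uniform limit on $\mathcal K$ of elements of $\mathcal G$. Apply Lemma B.1 to a sufficiently close one.

(b) We have $DF(\pi^\star)=-C|_{\mathbb T}$, where $C=C(\pi^\star)$. The columns of $C$ sum to one, so $\operatorname{tr}(C|_{\mathbb T})=\operatorname{tr}C-1$. Comparing with the constant classifier $\pi^\star$, and then using the inequalities of Jensen and Gibbs, gives
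$$-\sum_k\pi^\star_k\log\pi^\star_k\ \ge\ -\sum_k\pi_k^\star\log C_{kk}\ \ge\ -\sum_k\pi_k^\star\log\pi_k^\star-\log\operatorname{tr}C .$$
Thus $\operatorname{tr}C\ge1$.

For the converse, use the gate $A=-S_{\pi^\star}^{-1}B$, $Q(\pi)=\operatorname{tr}(S_\pi A)$. It has $Q(\pi^\star)=-\operatorname{tr}B>0$. By Lemma B.1, $\varepsilon^{-1}DF(\pi^\star)$ tends to a positive multiple of $B$. ∎

### B.4. Proof of Corollary 4.2

(a) The ray $\{\pi^\star+s(\pi^\star-\pi^\dagger):s\ge0\}$ has volume zero. Choose a compact $\mathcal K_0\subset\Delta$ that misses it and whose complement in $\Delta$ has volume at most $\rho$. The union of the segments from $\pi^\dagger$ to the points of $\mathcal K_0$ is a compact subset of $\Delta\setminus\{\pi^\star\}$. So is its closed $\rho'$-neighborhood $\mathcal K$, for some $0<\rho'<\min(\rho,1)$.

Apply Theorem 4.1(a) on $\mathcal K$, with $V(\pi)=\pi^\dagger-\pi$ and tolerance $\rho'$. Put $s=\gamma\varepsilon$ and $\tilde\pi_t=\pi^\dagger+(1-s)^t(\pi_0-\pi^\dagger)$, where $\pi_0\in\mathcal K_0$. If $|\pi_t-\tilde\pi_t|\le\rho'$, then $\pi_t\in\mathcal K$ and
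$$|\pi_{t+1}-\tilde\pi_{t+1}|\le(1-s)\rho'+s\rho'=\rho'.$$
The claim follows by induction.

(b) Take orthonormal coordinates $(u,w)\in\mathbb R^2\times\mathbb R^{K-3}$ centered at $\pi^\star$. For small $R>0$, let $E=(|u|-R)^2+|w|^2$ and $\mathcal K=\{E\le R^2/4\}$. Let $V=-\frac12\nabla E+(u^\perp,0)$, where $u^\perp$ is $u$ rotated by a right angle. On $\mathcal K$, we have $\nabla E\cdot V=-2E$ and $|V|\ge R/2$.

Apply Theorem 4.1(a) with a small tolerance $\rho$, and put $s=\gamma\varepsilon\le\rho$. If $\pi_t\in\mathcal K$, Taylor's formula gives $E(\pi_{t+1})\le(1-2s)E(\pi_t)+cs\rho$, where $c$ depends only on $R$. For $c\rho\le R^2/2$, the set $\mathcal K$ is invariant. Every step then has length at least $s(R/2-\rho)>0$, so the iterates do not converge. ∎

## Appendix C. Proofs of the results of Section 5

We write $\langle h,h'\rangle_\pi=\sum_kh_kh'_k/\pi_k$, and $\|\cdot\|_\pi$ for the associated norm.

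### C.1. Proof of Theorem 5.1

We use the Kullback–Leibler divergence as a Lyapunov function, as is classical for EM (Csiszár and Tusnády, 1984). Suppose that $\pi=\pi_t$ lies in the sublevel set, and let $E$ denote expectation under the class weights $\pi$.

For $h,h'\in\mathbb T$, put $w=h/\pi$ and $w'=h'/\pi$, coordinatewise. The variable $w\cdot p_t(x)$ is the $L^2$ projection of the centered variable $w_y$ onto the span of $(1,\psi_t)$. Hence
$$\langle h',C_th\rangle_\pi=E[(w'\cdot p_t)\,w_y]=E[(w'\cdot p_t)(w\cdot p_t)],\qquad\|h\|_\pi^2=E[w_y^2].$$
So $C_t$ is self-adjoint on $\mathbb T$, with spectrum in $[\kappa_t,1]$.

Now take $h=\pi^\star-\pi$ and $F=C_th$. Then
$$\|F\|_\pi^2\le\langle h,F\rangle_\pi\le\|h\|^2_\pi=\sum_k(\pi_k^\star)^2/\pi_k-1\le1/m.$$
It follows that $|F_k/\pi_k|\le1/m$. Hence $\gamma|F_k/\pi_k|\le1/2$, and $\pi_{t+1}=\pi+\gamma F$ lies in $\Delta$. Using $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$, and $\sum_kF_k=0$, we get
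$$\mathrm{KL}(\pi^\star\|\pi_{t+1})-\mathrm{KL}(\pi^\star\|\pi)\le-\gamma\langle h,F\rangle_\pi+\frac{\gamma^2}m\|F\|_\pi^2\le-\frac{\gamma\kappa_t}2\|h\|_\pi^2 .$$
Since $\|h\|_\pi^2=\chi^2(\pi^\star\|\pi)\ge\mathrm{KL}(\pi^\star\|\pi)$, the inequality follows, and $\pi_{t+1}$ stays in the sublevel set.

For fixed features $\psi$ and $h\in\mathbb T$, the projection of $w_y$ vanishes only if $\sum_kh_k\mathbb E_k\psi=0$. Affine independence then forces $h=0$, so $\kappa$ is positive at each $\pi$. It is also continuous in $\pi$, because the almost sure linear relations among $(1,\psi)$ are the same for all $\pi\in\Delta$. It is therefore bounded below on the compact sublevel set. ∎

### C.2. Proof of Theorem 5.2

Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\pi^\star$. Let $H=\nabla^2\Psi(z^\star)$, and for $g\in\mathbb T$ let $\tau(g)=D^2p(z^\star)[H^{-1}g,H^{-1}g]\in\mathbb T$.

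*A direction in which the link bends.* There is $g_1$ such that $\tau(g_1)$ is not a multiple of $g_1$. Otherwise, the gradient of the cubic form $u\mapsto D^3\Psi(z^\star)[u,u,u]$ would be a multiple of $Hu$ at every $u$. Every point of the ellipsoid $\{u\in\mathbb T:u^\top Hu=1\}$ would then be critical for the restricted form. This ellipsoid is connected because $\dim\mathbb T\ge2$, so the form would be constant on it. Being odd, it would vanish, contrary to the assumption.

Write $\tau(g_1)=ag_1+\nu$, with $\nu\ne0$ and $\langle\nu,g_1\rangle=0$. For a small $\rho>0$, put $g_2=\rho\nu$ and $s=-4\rho^2\nu$. Complete $g_1,g_2$ to an orthogonal basis $g_1,\dots,g_{K-1}$ of $\mathbb T$.

*The data.* In class $k$, let
$$x_j=\varepsilon\,g_{j,k}/\pi^\star_k+\sigma_{jk}\zeta_j,\qquad\sigma_{1k}^2=1+s_k/\pi_k^\star,\qquad\sigma_{jk}=1\ \ (j\ge2).$$
The $\zeta_j$ are independent uniform signs. For cross-entropy they may be standard Gaussians, since the softmax has bounded derivatives of all orders. The class means are affinely independent because the $g_j$ form a basis. Under the weights $\pi^\star$, $x$ has mean zero and covariance $I+O(\varepsilon^2)$.

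*The fitted classifier.* At $\varepsilon=0$ and $\pi=\pi^\star$, the point $(b,W)=(z^\star,0)$ is stationary for the risk, with positive definite Hessian. By the implicit function theorem and strict convexity, the minimizer exists, is unique and is smooth in $(\varepsilon,\pi)$ nearby.

At $\pi=\pi^\star$, the normal equations give $\mathbb E[p(b+Wx)x_j]=\varepsilon g_j$. So the $j$-th column of $W$ is $\varepsilon H^{-1}g_j+O(\varepsilon^2)$. A second-order expansion around $b$ gives
$$\mathbb E_k\,p(b+Wx)=p(b)+\varepsilon^2\sum_j\Big(g_j\,\frac{g_{j,k}}{\pi_k^\star}+\tfrac12\sigma_{jk}^2\,\tau(g_j)\Big)+O(\varepsilon^3).$$
Therefore $C(\pi^\star)|_{\mathbb T}=\varepsilon^2C_0+O(\varepsilon^3)$, where
$$C_0h=\sum_j\langle g_j,h\rangle\,g_j+\tfrac12\langle s,h\rangle\,\tau(g_1).\tag{6}$$
In the basis $(g_j)$, $C_0$ is triangular. Its second diagonal entry is $\rho^2\|\nu\|^2-2\rho^2\|\nu\|^2<0$, and the others are $\|g_j\|^2>0$. For small $\varepsilon$, $C(\pi^\star)|_{\mathbb T}$ thus has negative determinant, and hence a negative real eigenvalue. The Jacobian of the loop is $I-\gamma C(\pi^\star)|_{\mathbb T}$, so it has an eigenvalue larger than $1$.

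*One gradient step per update.* Let $\mathcal J$ be the Jacobian of $(\theta,\pi)\mapsto(\nabla_\theta\mathcal R_\pi(\theta),\ \pi-\mathbb E\,p_\theta)$ at the fixed point. Its first diagonal block is positive definite. The Schur complement of this block is $-DF(\pi^\star)=C(\pi^\star)|_{\mathbb T}$, so $\det\mathcal J<0$.

Whether the two updates are simultaneous or successive, the iteration has Jacobian $I-\Gamma\mathcal J$, where $\Gamma$ is block triangular with diagonal blocks $\alpha I$ and $\gamma I$. Since $\det(\Gamma\mathcal J)<0$, this Jacobian has a real eigenvalue larger than $1$. ∎
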